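\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathscr A}
\newcommand{\cE}{\mathscr E}
\newcommand{\cG}{\mathscr G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Oe}{O(e^{-\varepsilon\beta})}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Identifiability of threshold-dependent ruin and queueing models]{Identifiability of Threshold-Dependent Ruin and Queueing Models with Phase-Type Jumps from Their Transient Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a single transient performance curve determines a model that switches between compound Poisson processes with drift at a threshold. For a Cram\'er--Lundberg model with at most one threshold and phase-type claims, we prove that the finite-time ruin probabilities from one unknown initial surplus determine that surplus, the threshold and both driving processes, up to the monetary unit. An explicit finite time horizon suffices. For an initially empty M/G/1-type queue with finitely many thresholds and positive real-analytic job-size densities, which include the phase-type ones, we prove that the probability of an empty system on $[0,T]$ determines, up to the unit of work, exactly the dynamics at the levels that can be drained within time $T$. For general job sizes this fails: for every stable M/M/1 queue and every $v>0$, we construct a queue whose server speeds up above level $v$ and whose idle and busy periods have exactly the M/M/1 distributions.
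\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Boxma, Mandjes, Rutgers and Scheinhardt \cite{BMRS} recently determined the transient behavior of a Cram\'er--Lundberg model and of an M/G/1-type queue in which one compound Poisson process with drift is in force below a threshold, and another one above it. Among the curves that they compute are the probability of ruin before time $t$ and the probability that the queue is empty at time $t$. In this paper we ask the converse question: \emph{does such a curve determine the model that produced it?} Neither curve involves a measurement of the surplus or of the workload. It is therefore not clear in advance that they even reveal whether there is a threshold.

We show that for phase-type jumps the answer is affirmative in both models, and that for general jumps it is not. For the ruin model the argument is algebraic, and rests on permuting the roots of the Cram\'er--Lundberg equation. For the queue it is probabilistic, and recovers the dynamics one layer at a time.

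\subsubsection*{Models and objectives}
A \emph{regime} is a process $Y(t)=-ct+\sum_{n=1}^{N(t)}B^{(n)}$, where $c>0$, $N$ is a Poisson process with rate $\lambda>0$, and the jumps are i.i.d.\ copies of a positive random variable $B$. (In \cite{BMRS} the drift $-c$ is denoted by $r$.) Regimes with the same law are identified. The parameters of a regime $Y_i$ carry the subscript $i$. When two models are compared, the objects of the second one carry a tilde.

\begin{itemize}
\item[$\circ$]
A \emph{ruin model} is a quadruple $(u,v,Y_1,Y_2)$ with $u\ge0$. The net cumulative claim process $Y_v$ starts at $0$, follows $Y_1$ at or below $v$, and follows $Y_2$ above $v$. We require that either $v<u$ and $Y_1\ne Y_2$, or $v=u$ and $Y_1=Y_2$. The second case represents the classical model without a threshold. The observed curve is
\[
\Psi(t):=\mathbb P\Big(\sup_{s\in[0,t]}Y_v(s)>u\Big).
\]
It is unchanged by a \emph{rescaling} $(au,av,aY_1,aY_2)$ with $a>0$, which is a change of the monetary unit. Theorem~\ref{thm:ruin} states that for phase-type claims this is the only ambiguity. The initial surplus and the numbers of phases need not be known, and no net profit condition is imposed. Moreover, two models that are not rescalings of each other can be told apart on any interval $[0,T]$ with $T>(u-v)/c_2+(\tilde u-\tilde v)/\tilde c_2$.

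\item[$\circ$]
A \emph{threshold queue} has thresholds $0=v_0<v_1<\dots<v_n=\infty$ and regimes $Y_1,\dots,Y_n$; the model of \cite{BMRS} has $n=2$. The workload $V$ follows $Y_i$ on $(v_{i-1},v_i]$, and at $0$ it waits for the next jump of $Y_1$. We fix the unit of work by $c_1=1$. The observed curve is
\[
I(t):=\mathbb P\big(V(t)=0\,\big|\,V(0)=0\big).
\]
Theorem~\ref{thm:queue} states that if all job sizes have positive real-analytic densities, then $I$ on $[0,T]$ determines exactly the regimes at the levels that can be drained within time $T$. In particular, the whole curve determines the number of regime changes, their locations and all regimes. Theorem~\ref{thm:hidden} shows that the assumption on the job sizes cannot be dropped: the curve $I$ of a stable M/M/1 queue is also produced by a queue that changes its speed at any prescribed level.
\end{itemize}

\subsubsection*{Motivation}
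A threshold usually represents a policy. An insurer changes its premium or its reinsurance when the reserve is low, and a service system adds capacity when it is congested. Outsiders often see neither the policy nor the state on which it acts. They do see default times, or whether a server is working. Before a threshold model is fitted to such data, one needs to know whether different policies can produce the same distribution.

Transient information is essential for this purpose. Multiplying $c_2$ and $\lambda_2$ by a common factor only changes the speed at which a path is traversed. It is therefore invisible in the all-time ruin probability, for every initial surplus.

\subsubsection*{Related literature}
The forward problem for threshold models is well developed. Besides \cite{BMRS}, we mention \cite{KL} for L\'evy processes whose drift changes at a threshold, \cite{NY} for a change of the entire L\'evy process, and \cite{BBR} for the corresponding queues in steady state.

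The closest inverse results that we know of concern models without a threshold. Bingham and Pitts \cite{BP} estimate the job-size distribution of the M/G/1 queue from its busy periods. We refer to \cite{ANT} for a survey of inference for queues, and to \cite{JK} for recent work based on workload observations. Abbring \cite{Abb} identifies a spectrally one-sided L\'evy process and a random barrier from passage times, with the help of covariates. In \cite{BP} and \cite{Abb} the barrier is reached continuously, so that the passage-time transform is a mixture of exponentials of the inverse Laplace exponent. This structure is lost when there is a threshold, and also when the barrier is crossed by a jump, as happens at ruin. Bal and Chou \cite{BC} reconstruct coefficients of a diffusion from exit-time distributions. The inverse first-passage problem of \cite{DP} is of a different nature, as the L\'evy process is given there. We are not aware of earlier results that identify a threshold and the jump processes on both sides of it from a passage-time distribution.

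Several of our tools are borrowed. Theorem~\ref{thm:queue} is modeled on the local Borg--Marchenko theorem for Schr\"odinger operators \cite{Sim,GS}, and uses a lemma from these papers. Its proof follows the layer-stripping idea of inverse scattering; see, e.g., \cite{BK}. The linear independence of exponentials of algebraic functions goes back to Liouville; see \cite{Ritt}.

\subsubsection*{Organization}
Section~\ref{sec:prelim} collects results on a single regime, and Section~\ref{sec:aux} sets up the algebraic tools. Section~\ref{sec:ruin} treats the ruin model and Section~\ref{sec:queue} the queue. Section~\ref{sec:hidden} constructs a threshold that cannot be detected, using a positivity estimate from Appendix~\ref{app:pos}. Section~\ref{sec:disc} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Oe$ denotes a term that obeys this bound as $\beta\to\infty$ for some $\varepsilon>0$, which may change from line to line.

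\subsection{L\'evy results}
The Laplace exponent of a regime is
\[
\varphi(\theta):=\log\mathbb E\,e^{-\theta Y(1)}=c\theta-\lambda+\lambda\,\mathbb E\,e^{-\theta B}.
\]
It is strictly convex on $[0,\infty)$. For $\beta>0$, the positive root $\psi(\beta)$ of $\varphi(\theta)=\beta$ lies in $[\beta/c,(\beta+\lambda)/c]$. If $B$ has a density, we write $\nu$ for $\lambda$ times this density, and $\bar\nu(x):=\int_x^\infty\nu(y)\dd y$. The scale function $W=W^{(\beta)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$ and has Laplace transform $1/(\varphi(\theta)-\beta)$. We put $Z(x):=1+\beta\int_0^xW(y)\dd y$.

We use the following identities \cite[Theorems 3.12 and 8.1]{KYP}, in which $T_\beta$ is an independent exponential time with rate $\beta$. The process $Y$ reaches the level $-y\le0$ before $T_\beta$ with probability $e^{-\psi(\beta)y}$. For $x\ge0$, the process $x-Y$ becomes negative before $T_\beta$ with probability
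\begin{equation}\label{eq:onesided}
Z(x)-\frac{\beta}{\psi(\beta)}W(x).
\end{equation}
For $x\in[0,b]$, it first leaves $[0,b]$ before $T_\beta$, at the upper and at the lower end, with the respective probabilities
\begin{equation}\label{eq:twosided}
\frac{W(x)}{W(b)}\qquad\text{and}\qquad Z(x)-Z(b)\frac{W(x)}{W(b)}.
\end{equation}

We call a regime \emph{analytic} if $\nu$ exists and is strictly positive and real-analytic on $(0,\infty)$. Gamma, Weibull and lognormal jumps give examples.

\begin{lemma}\label{lem:local}
If two analytic regimes satisfy $\psi(\beta)-\tilde\psi(\beta)=\Oe$, then they coincide.
\end{lemma}

\begin{proof}
For large $\theta$ put $\beta=\varphi(\theta)\ge c\theta-\lambda$. As $\tilde\varphi'$ is bounded on $[1,\infty)$,
\[
\tilde\varphi(\theta)-\varphi(\theta)=\tilde\varphi(\psi(\beta))-\tilde\varphi(\tilde\psi(\beta))=O(e^{-\delta\theta})
\]
for some $\delta>0$. Hence $c=\tilde c$, $\lambda=\tilde\lambda$, and $\int_0^\delta e^{-\theta y}(\nu-\tilde\nu)(y)\dd y=O(e^{-\delta\theta})$ as $\theta\to\infty$. An integrable function on $(0,\delta)$ whose Laplace transform obeys this bound vanishes almost everywhere \cite[Lemma 2.5]{GS}. So $\nu=\tilde\nu$ on $(0,\delta)$, and by analyticity on $(0,\infty)$.
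\end{proof}

\subsection{Phase-type set-up}
Let $B$ be of phase-type. Then $\nu$ is strictly positive on $(0,\infty)$ and has a rational Laplace transform \cite{OC}. Thus $\varphi=Q/P$, with coprime polynomials $P$ and $Q$ of degrees $d\ge1$ and $d+1$. The zeros of $P$ have negative real parts, and $\nu$ solves the differential equation $P(\mathrm d/\mathrm dy)\nu=0$. In particular, $\nu$ is bounded and the regime is analytic.

\begin{lemma}\label{lem:tilt}
Suppose that two phase-type regimes satisfy $\tilde\varphi(a\theta+h)=\varphi(\theta)$ identically, with $a>0$ and $h\in\mathbb C$. Then $a\tilde c=c$, $h$ is real, and $\tilde\nu(y)=ae^{hy}\nu(ay)$. If $h\ne0$, then $\varphi'(0)\tilde\varphi'(0)<0$.
\end{lemma}

\begin{proof}
The linear terms give $a\tilde c=c$. The terms that vanish at infinity give, for large $\theta$,
\[
\int_0^\infty e^{-a\theta y}e^{-hy}\tilde\nu(y)\dd y=\int_0^\infty e^{-a\theta y}a\nu(ay)\dd y .
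\]
This yields the formula for $\tilde\nu$, and $h$ is real because both densities are positive. Let $\theta_0:=-h/a$. Then $\varphi$ vanishes at $0$ and at $\theta_0$, and it is strictly convex on $[0,\infty)$ and on $[\theta_0,\infty)$. If $\theta_0\neq0$, then $\varphi'(0)$ and $\varphi'(\theta_0)=a\tilde\varphi'(0)$ are therefore nonzero and of opposite sign.
\end{proof}

\section{Algebraic tools for phase-type jumps}\label{sec:aux}

In this section and the next, we identify functions of $\beta$ that agree for all large real $\beta$. Let $\cA$ be the field of complex-valued analytic functions of large real $\beta$ that are algebraic over $\mathbb C(\beta)$. By Puiseux's theorem, $\cA$ is an algebraic closure of $\mathbb C(\beta)$. Each of its elements is a convergent Laurent series in some $\beta^{-1/n}$, with finitely many positive powers of $\beta$. Let $\cG$ be the group of automorphisms of $\cA$ that fix $\mathbb C(\beta)$ pointwise.

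\subsection{Roots of the Cram\'er--Lundberg equation}

\begin{lemma}\label{lem:roots}
Consider a phase-type regime.
\begin{enumerate}
\item[(i)] The equation $\varphi(\theta)=\beta$ has $d+1$ distinct roots $\alpha_0,\dots,\alpha_d$ in $\cA$, and $\cG$ permutes them transitively. One of them is $\alpha_0=\psi=\beta/c+O(1)$, and the others are bounded.
\item[(ii)] No root, and no difference of two distinct roots, is constant.
\item[(iii)] If a second phase-type regime is such that $\psi$ and $\tilde\psi$ are fixed by the same elements of $\cG$, then $\tilde\varphi(a\theta+h)=\varphi(\theta)$ identically, with $a=c/\tilde c$ and some $h\in\mathbb C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $Q(\theta)-\beta P(\theta)$ has degree one in $\beta$, and $P,Q$ are coprime. It is thus irreducible in $\mathbb C[\theta,\beta]$, and by Gauss's lemma over $\mathbb C(\beta)$. As $\beta\to\infty$, $d$ of its roots tend to the zeros of $P$. This gives (i).

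A root is not constant because $\beta$ is not. If $\alpha_k-\alpha_l=h$ is constant, then $\varphi(\theta+h)=\varphi(\theta)$ identically. A nonconstant rational function has no period, so $h=0$. This gives (ii).

In (iii), the Galois correspondence gives $\mathbb C(\beta,\psi)=\mathbb C(\beta,\tilde\psi)$. Since $\beta=\varphi(\psi)=\tilde\varphi(\tilde\psi)$, this reads $\mathbb C(\psi)=\mathbb C(\tilde\psi)$. Hence $\tilde\psi$ is a M\"obius transform of $\psi$. The growth in (i) forces $\tilde\psi=a\psi+h$ with $a=c/\tilde c$, and the claim follows.
\end{proof}

With $w_k:=1/\varphi'(\alpha_k)$, which is a nonzero element of $\cA$, partial fractions give, as in \cite[Section 3]{BMRS},
\begin{equation}\label{eq:WZ}
W(x)=\sum_{k=0}^dw_ke^{x\alpha_k},\qquad Z(x)=\sum_{k=0}^d\frac{\beta}{\alpha_k}w_ke^{x\alpha_k},\qquad x\ge0.
\end{equation}

\subsection{Exponential sums}
Let $\cE$ be the ring of finite sums $\sum_ia_ie^{f_i}$ with $a_i,f_i\in\cA$. It consists of analytic functions, so it is an integral domain. Let $\cE_0$ be the subring of sums in which all $f_i$ are bounded.

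\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(i)] If no two of $f_1,\dots,f_n\in\cA$ differ by a constant, then $e^{f_1},\dots,e^{f_n}$ are linearly independent over $\cA$.
\item[(ii)] Each $g\in\cG$ extends to an automorphism of $\cE$, and of its field of fractions, through $g(\sum_ia_ie^{f_i}):=\sum_i(ga_i)e^{gf_i}$.
\item[(iii)] A nonzero $S\in\cE_0$ satisfies $S\sim C\beta^q$ for some $C\ne0$ and $q\in\mathbb Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a nontrivial relation with the fewest terms. After division by one of them it reads $1+\sum_{i\ge2}a_ie^{f_i}=0$, with $a_i\ne0$ and $f_i$ nonconstant. Its derivative is a shorter relation, so $a_2'/a_2=-f_2'$. Consider a compact Riemann surface on which $\beta$, $a_2$ and $f_2$ are meromorphic. There $\mathrm da_2/a_2$ has only simple poles, whereas $\mathrm df_2$ has a multiple pole at any pole of $f_2$. This is a contradiction.

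By (i), all relations in $\cE$ are consequences of $e^{f+h}=e^he^f$ with $h\in\mathbb C$. These are respected by $g$, which proves (ii). For (iii), note that if $f\in\cA$ is bounded, then $f$ and $e^f$ are convergent power series in some $\beta^{-1/n}$. Thus $S$ is a convergent Puiseux series.
\end{proof}

\section{Identification of the Cram\'er--Lundberg model}\label{sec:ruin}

In this section all regimes are of phase-type. We work with the surplus $u-Y_v$ and put
\[
b:=u-v\ge0 .
\]
The surplus is driven by $Y_2$ on $[0,b)$ and by $Y_1$ on $[b,\infty)$. We write $\gamma_0=\psi_1,\gamma_1,\dots,\gamma_{d_1}$ for the roots of $\varphi_1(\theta)=\beta$, and $\alpha_0=\psi_2,\alpha_1,\dots,\alpha_{d_2}$ for those of $\varphi_2(\theta)=\beta$. The objects $W$, $Z$ and $w_k$ belong to $Y_2$. As in \cite{BMRS}, the probability of ruin before $T_\beta$ is denoted by
\[
p(u,v,\beta)=\beta\int_0^\infty e^{-\beta t}\Psi(t)\dd t .
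\]
We first show that $p(u,v,\beta)$ is a ratio of elements of $\cE$. By Lemma~\ref{lem:exp}(ii), the curve $\Psi$ then also determines the images of $p(u,v,\beta)$ under $\cG$, and we read off the model from these.

\subsection{Decomposition}
Assume for now that $b>0$. For a bounded measurable function $H$ on $(-\infty,b]$, define
\[
\Lambda_\theta H:=c_1H(b)-\int_0^\infty H(b-z)k(\theta,z)\dd z,\qquad
k(\theta,z):=\int_0^\infty e^{-\theta x}\nu_1(x+z)\dd x .
\]
The translates of $\nu_1$ solve the same differential equation as $\nu_1$. Therefore $P_1(\theta)k(\theta,z)$ is a polynomial in $\theta$ of degree less than $d_1$, with coefficients that are integrable in $z$. We regard $k(\theta,z)$ and $\Lambda_\theta H$ as rational functions of $\theta$, and set
\[
D_j:=\Lambda_{\gamma_j}W,\qquad N_j:=\Lambda_{\gamma_j}Z,\qquad \Delta:=\varphi_1-\varphi_2\not\equiv0 .
\]

\begin{lemma}\label{lem:DN}
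There are $\omega_j,\zeta_j\in\cA$ such that, for $j=0,\dots,d_1$,
\begin{equation}\label{eq:DN}
D_j=\omega_j+\sum_{l=0}^{d_2}w_l\kappa_{lj}e^{b\alpha_l},\qquad
N_j=\zeta_j+\sum_{l=0}^{d_2}\frac\beta{\alpha_l}w_l\kappa_{lj}e^{b\alpha_l},\qquad
\kappa_{lj}:=\frac{\Delta(\alpha_l)}{\alpha_l-\gamma_j}\ne0 .
\end{equation}
If $g\in\cG$ and $g\gamma_i=\gamma_j$, then $gD_i=D_j$ and $gN_i=N_j$.
\end{lemma}

\begin{proof}
As $\alpha_l$ is nonconstant, $\varphi_1(\alpha_l)-\beta=\Delta(\alpha_l)\ne0$ in $\cA$. In particular $\alpha_l\ne\gamma_j$. Let $\rho(\alpha,\theta):=\int_0^\infty e^{-\alpha z}k(\theta,b+z)\dd z$, which is a rational function with denominator $P_1(\alpha)P_1(\theta)$. For $H(x)=e^{\alpha x}\mathbf 1_{\{x\ge0\}}$ and distinct $\alpha,\theta>0$,
\[
\Lambda_\theta H=e^{b\alpha}\Big(c_1-\int_0^\infty e^{-\alpha z}k(\theta,z)\dd z\Big)+\rho(\alpha,\theta)
=e^{b\alpha}\,\frac{\varphi_1(\alpha)-\varphi_1(\theta)}{\alpha-\theta}+\rho(\alpha,\theta).
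\]
The outer equality extends to complex $\alpha,\theta$ by analytic continuation. For $H=\mathbf 1_{(-\infty,0)}$ we have $\Lambda_\theta H=-\rho(0,\theta)$. Now \eqref{eq:WZ} gives \eqref{eq:DN}, with
\[
\omega_j=\sum_lw_l\rho(\alpha_l,\gamma_j),\qquad
\zeta_j=\sum_l\frac\beta{\alpha_l}w_l\rho(\alpha_l,\gamma_j)-\rho(0,\gamma_j).
\]
All these expressions are symmetric in the $\alpha_l$, which proves the last claim.
\end{proof}

Only the term with $l=0$ in \eqref{eq:DN} grows exponentially, so that
\begin{equation}\label{eq:Dasymp}
D_j=w_0\kappa_{0j}e^{b\alpha_0}\big(1+\Oe\big).
\end{equation}
In particular $D_j\ne0$. If $v\le0$, put $\cW:=W(u)$ and $\cZ:=Z(u)$. If $v>0$, put
\[
\cW:=\sum_{j=0}^{d_1}\frac{D_j}{\varphi_1'(\gamma_j)}e^{v\gamma_j},\qquad
\cZ:=\sum_{j=0}^{d_1}\frac{N_j}{\varphi_1'(\gamma_j)}e^{v\gamma_j}.
\]
For the classical model, where $b=0$, we instead put $\cW:=W(u)$, $\cZ:=Z(u)$, $D_j:=1$ and $N_j:=\beta/\gamma_j$. In all cases we define
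\[
F_j:=\cZ-\cW\,\frac{N_j}{D_j},\qquad j=0,\dots,d_1 .
\]

\begin{proposition}\label{prop:conj}
We have $p(u,v,\beta)=F_0$. If $g\in\cG$ and $g\gamma_0=\gamma_j$, then $gF_0=F_j$.
\end{proposition}

\begin{proof}
By \eqref{eq:WZ} and Lemma~\ref{lem:DN}, every $g\in\cG$ fixes $\cW$ and $\cZ$, and the second claim follows. For $b=0$ the first claim is \eqref{eq:onesided}, so let $b>0$.

Keeping $b$ fixed, let $m(x)$ be the probability of ruin before $T_\beta$ from surplus $x$, with $m=1$ on $(-\infty,0)$. By \eqref{eq:twosided} and the strong Markov property, $m=Z-AW$ on $(-\infty,b]$, where $A=(Z(b)-m(b))/W(b)$. For $x\ge b$, conditioning on the first claim gives
\[
m(x)=\int_0^\infty e^{-(\lambda_1+\beta)t}\int_0^\infty m(x+c_1t-y)\nu_1(y)\dd y\dd t .
\]
Thus $m$ is locally absolutely continuous on $[b,\infty)$, and
\[
c_1m'(x)=(\lambda_1+\beta)m(x)-\int_0^\infty m(x-y)\nu_1(y)\dd y .
\]
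Taking Laplace transforms, we find for $\theta>0$ that
\[
(\varphi_1(\theta)-\beta)\int_0^\infty e^{-\theta x}m(b+x)\dd x=\Lambda_\theta m=\Lambda_\theta Z-A\,\Lambda_\theta W .
\]
The choice $\theta=\gamma_0$ gives $A=N_0/D_0$, which settles the case $v\le0$. Further, $\Lambda_\theta m/(\varphi_1(\theta)-\beta)$ is rational, vanishes at infinity, and has at most simple poles, located at the $\gamma_j$. Inversion gives
\[
m(b+x)=\sum_{j=0}^{d_1}\frac{N_j-AD_j}{\varphi_1'(\gamma_j)}e^{x\gamma_j},\qquad x>0,
\]
and $x=v$ settles the case $v>0$.
\end{proof}

\subsection{Differences between the conjugates}
Define
\[
E:=\begin{cases}v\gamma_0&\text{if }v\ge0,\\ v\alpha_0&\text{if }v<0.\end{cases}
\]
The next result is the main step. It shows that the $F_j$ with $j\ge1$ differ from $F_0$, and that every bounded root of $\varphi_2(\theta)=\beta$ appears in the difference.

\begin{proposition}\label{prop:diff}
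For $j\ge1$ there is a nonzero $S_j\in\cE_0$ such that
\begin{equation}\label{eq:diff}
F_0-F_j=e^{E}\big(S_j+\Oe\big).
\end{equation}
If $b>0$, then $S_j=C_{0j}+\sum_{l=1}^{d_2}C_{lj}e^{b\alpha_l}$, where all $C_{lj}\in\cA$ and $C_{lj}\ne0$ for $l\ge1$.
\end{proposition}

\begin{proof}
We have $F_0-F_j=\cW\,(N_j/D_j-N_0/D_0)$. By \eqref{eq:WZ} and \eqref{eq:Dasymp},
\[
\cW=w_\star\, e^{b\alpha_0+E}\big(1+\Oe\big)
\]
for a nonzero $w_\star\in\cA$. Explicitly, $w_\star=1/c_2$ if $u=0$, $w_\star=w_0\kappa_{00}/\varphi_1'(\gamma_0)$ if $b>0$ and $v>0$, and $w_\star=w_0$ otherwise. For $b=0$ this gives \eqref{eq:diff} with $S_j=w_\star\beta(1/\gamma_j-1/\gamma_0)\ne0$.

Let $b>0$. In $N_j-(\beta/\alpha_0)D_j$ the term with $e^{b\alpha_0}$ cancels. For every $j\ge0$ we thus obtain
\[
\frac{N_j}{D_j}-\frac\beta{\alpha_0}=\frac{e^{-b\alpha_0}}{w_0}\bigg(\frac{\zeta_j-\beta\omega_j/\alpha_0}{\kappa_{0j}}
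+\sum_{l=1}^{d_2}w_l\Big(\frac\beta{\alpha_l}-\frac\beta{\alpha_0}\Big)\frac{\kappa_{lj}}{\kappa_{0j}}e^{b\alpha_l}+\Oe\bigg).
\]
Subtracting the case $j=0$ gives \eqref{eq:diff}, where for $l\ge1$
\[
C_{lj}=\frac{w_\star w_l}{w_0}\Big(\frac\beta{\alpha_l}-\frac\beta{\alpha_0}\Big)\frac{\Delta(\alpha_l)}{\Delta(\alpha_0)}
\Big(\frac{\alpha_0-\gamma_j}{\alpha_l-\gamma_j}-\frac{\alpha_0-\gamma_0}{\alpha_l-\gamma_0}\Big).
\]
The last factor is nonzero because the M\"obius map $\gamma\mapsto(\alpha_0-\gamma)/(\alpha_l-\gamma)$ is injective. Hence $C_{lj}\ne0$. Lemmas~\ref{lem:roots}(ii) and~\ref{lem:exp}(i) then give $S_j\ne0$.
\end{proof}

\subsection{Uniqueness}
Proposition~\ref{prop:diff} will determine the Laplace exponents up to affine changes of their argument. We remove these ambiguities with three elementary facts.

\begin{lemma}\label{lem:time}
\begin{enumerate}
\item[(i)] We have $\Psi'(0)=\bar\nu_1(u)$ if $v\ge0$, and $\Psi'(0)=\bar\nu_2(u)$ if $v<0$.
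\item[(ii)] If two models have the same $u$, $v$ and $Y_1$, with $0\le v<u$, then as $t\downarrow0$
\[
\Psi(t)-\tilde\Psi(t)=\frac{t^2}2\int_0^b\nu_1(u-x)\int_x^\infty(\nu_2-\tilde\nu_2)(y)\dd y\dd x+o(t^2).
\]
\item[(iii)] We have $\Psi(\infty)=1$ if and only if $\varphi_1'(0)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability of at least $n$ claims in $[0,t]$ is $O(t^n)$. Considering ruin by the first claim gives (i).

In (ii), the two surplus processes can be coupled up to and including their first jump below $b$. Up to $O(t^3)$, the difference therefore comes from the event that the first claim takes the surplus to some $x\in[0,b)$ and the second one causes ruin. By dominated convergence, this event has probability $\frac12t^2\int_0^b\nu_1(u-x)\bar\nu_2(x)\dd x+o(t^2)$.

If $\varphi_1'(0)>0$, then with positive probability the surplus reaches $[b,\infty)$ without a claim and stays there. If $\varphi_1'(0)\le0$, then a surplus that is never ruined visits $[0,b]$ at arbitrarily large times. Claims are unbounded, so from $[0,b]$ the probability of ruin within one time unit is bounded away from zero. This proves (iii).
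\end{proof}

\begin{theorem}\label{thm:ruin}
Consider two ruin models with phase-type claims, and let
\[
T>\frac{u-v}{c_2}+\frac{\tilde u-\tilde v}{\tilde c_2}.
\]
Then $\Psi=\tilde\Psi$ on $[0,T]$ if and only if one model is a rescaling of the other.
\end{theorem}

\begin{proof}
A rescaling does not affect $\Psi$. For the converse, assume that $\Psi=\tilde\Psi$ on $[0,T]$.

\smallskip\noindent\emph{Extension to all times.}
The assumption gives $|F_0-\tilde F_0|\le e^{-\beta T}$. By \eqref{eq:Dasymp} and the choice of $T$,
\[
X:=(F_0-\tilde F_0)D_0\tilde D_0=\Oe .
\]
On the other hand $X\in\cE$, and its exponents are linear combinations of roots with nonnegative coefficients. By Lemma~\ref{lem:roots}(i), $X$ is a finite sum $\sum_ie^{t_i\beta}X_i$ with distinct $t_i\ge0$ and $X_i\in\cE_0$. By Lemma~\ref{lem:exp}(iii), such a sum is not exponentially small unless all $X_i$ vanish. Thus $F_0=\tilde F_0$, and $\Psi=\tilde\Psi$ on $[0,\infty)$.

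\smallskip\noindent\emph{The regime $Y_1$.}
By Propositions~\ref{prop:conj} and~\ref{prop:diff}, an element of $\cG$ fixes $F_0$ if and only if it fixes $\gamma_0$. The same holds in the second model. Lemma~\ref{lem:roots}(iii) therefore gives $\tilde\varphi_1(a\theta+h)=\varphi_1(\theta)$ with $a>0$. If $h\ne0$, then ruin is certain in exactly one of the models, by Lemmas~\ref{lem:tilt} and~\ref{lem:time}(iii). Hence $h=0$. After rescaling the second model by $a$, we may assume that $\tilde Y_1=Y_1$. It remains to show that the models now coincide.

The roots $\gamma_j$ are now common to both models. Choose $g\in\cG$ with $g\gamma_0=\gamma_1$. Then $F_1=gF_0=\tilde F_1$, so that
\[
e^E\big(S_1+\Oe\big)=e^{\tilde E}\big(\tilde S_1+\Oe\big).
\]
By Lemma~\ref{lem:exp}(iii), $E/\beta$ and $\tilde E/\beta$ have the same limit. In particular, $v$ and $\tilde v$ are both nonnegative or both negative. Also, $E-\tilde E$ is bounded, so $e^{E-\tilde E}S_1-\tilde S_1$ is an exponentially small element of $\cE_0$. We conclude that
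\begin{equation}\label{eq:key}
e^ES_1=e^{\tilde E}\tilde S_1 .
\end{equation}

\smallskip\noindent\emph{Nonnegative threshold.}
The common limit is $v/c_1=\tilde v/c_1$, so $v=\tilde v$ and $S_1=\tilde S_1$. Since $\bar\nu_1$ is strictly decreasing, Lemma~\ref{lem:time}(i) gives $u=\tilde u$, and hence $b=\tilde b$. If $b=0$, both models are classical and we are done.

Let $b>0$. The exponential $e^{b\alpha_1}$ has a nonzero coefficient in $S_1$. Lemmas~\ref{lem:roots}(ii) and~\ref{lem:exp}(i) thus give $\tilde\alpha_l=\alpha_1+h$ for some $l\ge1$ and $h\in\mathbb C$. It follows that $\tilde\varphi_2(\theta+h)=\varphi_2(\theta)$ identically. By Lemma~\ref{lem:tilt}, $h$ is real and $\tilde\nu_2(y)=e^{hy}\nu_2(y)$. If $h\ne0$, then $\nu_2-\tilde\nu_2$ is strictly of one sign, and Lemma~\ref{lem:time}(ii) contradicts $\Psi=\tilde\Psi$. Hence $\tilde Y_2=Y_2$.

\smallskip\noindent\emph{Negative threshold.}
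Now $b,\tilde b>0$. On the left-hand side of \eqref{eq:key}, the exponential $e^{v\alpha_0+b\alpha_1}$ has a nonzero coefficient. By the same two lemmas, there are $l\ge1$ and $b'\in\{0,\tilde b\}$ such that
\[
v\alpha_0+b\alpha_1=\tilde v\tilde\alpha_0+b'\tilde\alpha_l+\text{constant}.
\]
Apply an arbitrary $g\in\cG$, divide by $\beta$, and let $\beta\to\infty$. By Lemma~\ref{lem:roots}(i),
\[
\frac v{c_2}\mathbf 1_{\{g\alpha_0=\alpha_0\}}+\frac b{c_2}\mathbf 1_{\{g\alpha_1=\alpha_0\}}
=\frac{\tilde v}{\tilde c_2}\mathbf 1_{\{g\tilde\alpha_0=\tilde\alpha_0\}}+\frac{b'}{\tilde c_2}\mathbf 1_{\{g\tilde\alpha_l=\tilde\alpha_0\}} .
\]
On either side, the two indicators are those of disjoint nonempty subsets of $\cG$. Comparing negative parts, we see that $\alpha_0$ and $\tilde\alpha_0$ are fixed by the same elements of $\cG$, and that $v/c_2=\tilde v/\tilde c_2$. Comparing positive parts gives $b'=\tilde b$ and $b/c_2=\tilde b/\tilde c_2$. With $a:=c_2/\tilde c_2$, Lemma~\ref{lem:roots}(iii) now gives
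\[
\tilde\varphi_2(a\theta+h)=\varphi_2(\theta),\qquad (u,v)=(a\tilde u,a\tilde v).
\]
By Lemmas~\ref{lem:tilt} and~\ref{lem:time}(i), $h$ is real and
\[
\int_u^\infty\nu_2(x)\dd x=\int_{\tilde u}^\infty\tilde\nu_2(y)\dd y=\int_u^\infty e^{hx/a}\nu_2(x)\dd x .
\]
Hence $h=0$. Until the threshold is reached, the first model is therefore the second one rescaled by $a$. In particular, the two probabilities in \eqref{eq:twosided}, taken at the initial surplus, are the same in both models. Denote them by $\delta_->0$ and $\delta_+$. As in \cite[Section 4.1]{BMRS}, the strong Markov property gives
\[
p(u,v,\beta)=\delta_++\delta_-\,p(b,0,\beta).
\]
So the two models also have the same ruin-time distribution when each is started at its threshold. Lemma~\ref{lem:time}(i) gives $\bar\nu_1(b)=\bar\nu_1(\tilde b)$. Thus $b=\tilde b$ and $a=1$, which completes the proof.
\end{proof}

\begin{remark}
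Some condition on $T$ is needed. If $u=0$, then $Y_1$ plays no role before time $b/c_2$. Two such models that differ only in $Y_1$ agree on $[0,b/c_2]$, and Theorem~\ref{thm:ruin} separates them for every $T>2b/c_2$. The horizon is thus optimal up to a factor two. Some condition on the claims is needed as well, because the way in which $B_2$ distributes its mass over $(b,\infty)$ has no effect on $\Psi$. \hfill$\Diamond$
\end{remark}

\section{Identification of the queueing model}\label{sec:queue}

In this section we allow any finite number of thresholds and impose no stability condition. Let $Y[x]$ be the regime in force at level $x$, with $Y[0]=Y_1$, and let $c[x]$ be its speed. The \emph{drain time}
\[
\mathfrak t(x):=\int_0^x\frac{\mathrm dy}{c[y]}
\]
is the shortest time in which the system can empty from level $x$. Let $G(\beta)$ be the Laplace--Stieltjes transform of the busy period, which may be defective. Conditioning on the first idle period and the first busy period gives
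\begin{equation}\label{eq:Ihat}
\widehat I(\beta):=\int_0^\infty e^{-\beta t}I(t)\dd t=\frac1{\beta+\lambda_1-\lambda_1G(\beta)} .
\end{equation}
In the absence of thresholds $G(\beta)=\mathbb E\,e^{-\psi_1(\beta)B_1}$, and then $\widehat I=1/\psi_1$ because $c_1=1$.

\subsection{Decomposition}
We first show that a change of regime at level $v$ is not felt before time $\mathfrak t(v)$, and then bound its effect from below.

\begin{lemma}\label{lem:finite}
If $Y[x]=\tilde Y[x]$ for all $x\in[0,v]$, then $I=\tilde I$ on $[0,\mathfrak t(v)]$.
\end{lemma}

\begin{proof}
Couple the two workloads until they first exceed $v$. From then on, both need more than $\mathfrak t(v)$ time units to reach $0$.
\end{proof}

\begin{proposition}\label{prop:strip}
Let $v>0$. Suppose that $Y[x]=\tilde Y[x]$ for all $x\in[0,v]$, and that $Y_1$ is analytic. Let $\psi$ and $\tilde\psi$ belong to the regimes $Y$ and $\tilde Y$ that are in force immediately above $v$. Then there is a constant $C$ such that, for large $\beta$,
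\[
|\psi(\beta)-\tilde\psi(\beta)|\le C\beta^2e^{\beta\mathfrak t(v)}\,|G(\beta)-\tilde G(\beta)|+\Oe .
\]
\end{proposition}

\begin{proof}
Let $\sigma$ be the hitting time of $0$, and let $\tau\ge0$ be the first time at which $V$ exceeds $v$. For an initial level $x>0$, put
\[
\delta_x:=\mathbb E_x\big[e^{-\beta\sigma};\,\sigma<\tau\big],\qquad
\eta_x(\mathrm dy):=\mathbb E_x\big[e^{-\beta\tau};\,\tau<\sigma,\ V(\tau)-v\in\mathrm dy\big].
\]
Write $\delta_B$ and $\eta_B$ for the same objects when the initial level is distributed as $B_1$. All of them are common to the two queues. With $\lambda^*$ the largest arrival rate, we have for $\beta\ge\lambda^*$
\begin{equation}\label{eq:bounds}
\delta_v\ge e^{-(\beta+\lambda^*)\mathfrak t(v)},\qquad \eta_v(0,\infty)\le\frac12,\qquad
\eta_B(\mathrm dy)\ge\frac{\nu_1(v+y)}{\lambda_1}\dd y .
\end{equation}
The first bound comes from the path without arrivals. The second holds because exceeding $v$ requires an arrival. The third comes from the event $B_1>v$, on which $\tau=0$. Also $\eta_B(0,\infty)\le1$.

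Let $\ell(y)$ be the transform of the passage time from $v+y$ to $v$, and let $h_v:=\mathbb E_ve^{-\beta\sigma}$. The strong Markov property gives $h_v=\delta_v+h_v\int\ell\dd\eta_v$ and $G=\delta_B+h_v\int\ell\dd\eta_B$. Hence
\[
G=\delta_B+\delta_v\,\frac{\int\ell\dd\eta_B}{1-\int\ell\dd\eta_v}.
\]
Let $Y$, with speed $c$, be in force on $(v,v+z]$. Couple $V$ with the free process $v+y+Y$ as long as it stays in this interval. If they are ever above $v+z$, both need at least $z/c$ time units to reach $v$. So $|\ell(y)-e^{-\psi(\beta)y}|\le e^{-\beta z/c}$ for all $y>0$. By the bounds on the total masses,
\[
G=\delta_B+\delta_v\big(L(\psi(\beta))+\Oe\big),\qquad
L(\theta):=\frac{\int e^{-\theta y}\eta_B(\mathrm dy)}{1-\int e^{-\theta y}\eta_v(\mathrm dy)} .
\]
The same holds for $\tilde G$, with the same function $L$ and with $\tilde\psi$ in place of $\psi$.

The denominator of $L$ is increasing and lies in $[\frac12,1]$. By \eqref{eq:bounds}, for $\theta\ge1$,
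\[
-L'(\theta)\ge\int ye^{-\theta y}\eta_B(\mathrm dy)\ge\frac{\min_{[v,v+1]}\nu_1}{\lambda_1}\int_0^1ye^{-\theta y}\dd y\ge\frac{C'}{\theta^2},
\]
where $C'>0$ does not depend on $\beta$. Both $\psi$ and $\tilde\psi$ grow linearly, so $|\psi-\tilde\psi|\le C''\beta^2|L(\psi)-L(\tilde\psi)|$ for large $\beta$. The lower bound on $\delta_v$ finishes the proof.
\end{proof}

\subsection{Uniqueness}

\begin{theorem}\label{thm:queue}
Consider two threshold queues with analytic regimes and $c_1=\tilde c_1=1$. Let $T>0$, and define $x_T$ by $\mathfrak t(x_T)=T$. Then $I=\tilde I$ on $[0,T]$ if and only if $Y[x]=\tilde Y[x]$ for all $x\in[0,x_T]$. In particular, if $I=\tilde I$ on $[0,\infty)$, then the queues have the same regime at every level.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:finite}. Conversely, let $I=\tilde I$ on $[0,T]$, so that their Laplace transforms differ by at most $e^{-\beta T}/\beta$.

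By Lemma~\ref{lem:finite}, each queue agrees for small $t$ with the ordinary M/G/1 queue driven by its first regime. Hence $1/\psi_1-1/\tilde\psi_1=\Oe$, and so $\psi_1-\tilde\psi_1=\Oe$. Lemma~\ref{lem:local} gives $Y_1=\tilde Y_1$. It then follows from \eqref{eq:Ihat} that $G-\tilde G=O(\beta e^{-\beta T})$.

Suppose that the regimes differ somewhere on $[0,x_T]$. They are piecewise constant and left-continuous in the level. So there is a $v\in(0,x_T)$ such that they agree on $[0,v]$, while the regimes $Y$ and $\tilde Y$ immediately above $v$ differ. Since $\mathfrak t(v)<T$, Proposition~\ref{prop:strip} gives $\psi-\tilde\psi=\Oe$. Lemma~\ref{lem:local} yields $Y=\tilde Y$, a contradiction.
\end{proof}

\section{Queueing model: an undetectable threshold}\label{sec:hidden}

We now show that Theorem~\ref{thm:queue} fails for general job sizes, even if one of the queues is an M/M/1 queue. Let this queue have unit speed, arrival rate $\lambda$ and job sizes with mean $1/\mu$, where $\lambda<\mu$. Changing the units of time and work by a common factor, we may assume that $\lambda\mu=1$, so that $\mu>1$. Let $\psi_0$ be its inverse Laplace exponent. In terms of $a=1/(\mu+\psi_0(\beta))$, its busy-period transform is $\mu a$, and the equation defining $\psi_0$ reads
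\begin{equation}\label{eq:a}
a+1/a=\beta+\lambda+\mu .
\end{equation}

Fix $v>0$, and consider a queue with the single threshold $v$, with $c_1=1$ and $\lambda_1=\lambda$. The job size $B_1$ has density $\mu e^{-\mu y}$ on $(0,v)$. With the remaining probability $e^{-\mu v}$ it equals $v+X$, for a positive random variable $X$. We will choose $X$ so that it cancels the effect of the upper regime $Y_2$. Define
\[
D(s,a):=1+a\int_0^ve^{-(s-a)x}\dd x,\qquad K(s,a):=\Big(a-\frac1s\Big)\frac{e^{av}}{D(s,a)} .
\]

\begin{lemma}\label{lem:match}
Let $\beta>0$, $\theta=\psi_2(\beta)$, $s=\mu+\theta$ and $a=1/(\mu+\psi_0(\beta))$. If $\mathbb E\,e^{-\theta X}=\mu/s+\mu K(s,a)$, then $G(\beta)=\mu a$.
\end{lemma}

\begin{proof}
Let $h(x)$ be the transform of the time to reach $0$ from level $x$. Then $h(0)=1$, and $h(v+y)=h(v)e^{-\theta y}$ for $y\ge0$. Put
\[
H(x):=\int_0^\infty e^{-\mu y}h(x+y)\dd y,\qquad \xi:=K(s,a)h(v)e^{-\mu v}.
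\]
Comparing $B_1$ with an exponential job, and using $\lambda\mu=1$, we get $\lambda\,\mathbb E\,h(x+B_1)=H(x)+\xi e^{-\theta x}$. On $(0,v)$ we have $H'=\mu H-h$, while conditioning on the first arrival gives
\[
h'=-(\lambda+\beta)h+H+\xi e^{-\theta x}.
\]
By \eqref{eq:a}, the function $J:=H-ah$ satisfies $J'=(\mu-a)J-a\xi e^{-\theta x}$. Since $J(v)=h(v)(1/s-a)$, integration gives
\[
J(0)+\xi=e^{-(\mu-a)v}h(v)\Big(\frac1s-a\Big)+\xi D(s,a)=0 .
\]
Hence $\lambda G(\beta)=H(0)+\xi=a$, as claimed.
\end{proof}

The difficulty is to satisfy this condition for all large $\beta$ with a genuine distribution for $X$ and a genuine regime $Y_2$. We do so by prescribing $a$ as a function of $s$. The following lemma is proved in Appendix~\ref{app:pos}.

\begin{lemma}\label{lem:pos}
For all sufficiently small $\epsilon>0$ there are a function $a(s)>0$ on $[1,\infty)$ with $a(\mu)=1/\mu$ and $a(\infty)=0$, a real constant $k_0$, and positive functions $q_1,q_2$ on $[0,\infty)$, such that for $s\ge1$
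\[
\frac1s+K(s,a(s))=\int_0^\infty e^{-sx}q_1(x)\dd x,\qquad
a(s)+\frac1{a(s)}=\frac s{1-\epsilon}+k_0+\int_0^\infty e^{-sx}q_2(x)\dd x .
\]
\end{lemma}

\begin{theorem}\label{thm:hidden}
Consider a stable M/M/1 queue with unit speed, and let $v>0$. For every $c_2>1$ sufficiently close to $1$, there is a queue with the single threshold $v$, speed $1$ below it and speed $c_2$ above it, whose idle and busy periods have the same distributions as those of the M/M/1 queue. In particular, the two queues have the same $I(t)$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Write $c_2=1/(1-\epsilon)$ and apply Lemma~\ref{lem:pos}. Since $K(\mu,1/\mu)=0$, the function $\mu e^{-\mu x}q_1(x)$ integrates to one. We take it as the density of $X$. Let $Y_2$ have speed $c_2$ and $\nu_2(x):=e^{-\mu x}q_2(x)$, which is integrable. With $s=\mu+\theta$, subtracting the second identity of Lemma~\ref{lem:pos} at $\mu$ from the one at $s$ gives
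\[
\varphi_2(\theta)=a(s)+1/a(s)-\lambda-\mu .
\]
Let $\theta$ be large and $\beta=\varphi_2(\theta)$. Then $\theta=\psi_2(\beta)$. Moreover, $a(s)$ solves \eqref{eq:a} and $1/a(s)>\mu$, so $a(s)=1/(\mu+\psi_0(\beta))$. By Lemma~\ref{lem:match}, the two busy-period transforms agree for all large $\beta$, and hence the distributions agree. In both queues the idle periods are exponential with rate $\lambda$. The last claim follows from \eqref{eq:Ihat}.
\end{proof}

\section{Concluding Remarks}\label{sec:disc}

For phase-type jumps, the ruin curve and the empty-system curve (from an empty start) of the models in \cite{BMRS} each determine the entire model, up to the unit in which the level is measured. For general jumps they do not, and a change of service speed can be hidden completely.

Several questions remain. Theorem~\ref{thm:ruin} allows only one threshold. The layer-by-layer argument of Section~\ref{sec:queue} does not carry over, because a single claim can take the surplus to any lower level. Theorem~\ref{thm:queue} assumes that the queue starts empty, and we have not treated an unknown initial workload. Finally, our results concern exact distributions. It would be useful to know at what rate the threshold can be estimated from a sample of ruin times or busy periods, and how this rate depends on the number of phases.

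\appendix

\section{Proof of Lemma \ref{lem:pos}}\label{app:pos}

For $\epsilon=0$ one can take $a(s)=1/s$ and $q_1=q_2=1$. We perturb this choice by a function with a short cut on the real axis. The cut is placed so that it dominates the tails of $q_1$ and $q_2$, and contributes to both with a positive sign.

\subsubsection*{A zero-free half-plane}
The function $D_\circ(s):=D(s,1/s)$ is analytic for $\operatorname{Re}s>0$ and positive for real $s>0$. For $s\ne1$,
\[
D_\circ(s)=\frac{s-s^{-1}e^{-(s-1/s)v}}{s-1/s}.
\]
If $\operatorname{Re}s\ge1$ and $s\ne1$, then $|s|>1$ and $\operatorname{Re}(s-1/s)>0$, so $D_\circ(s)\ne0$. Further, $D_\circ(s)=1+O(1/|s|)$ on $\operatorname{Re}s\ge\frac12$, so $D_\circ$ has finitely many zeros there. Hence there is an $s_1\in(\frac12,1)$ such that $D_\circ$ is bounded away from zero on $\operatorname{Re}s\ge s_1$.

\subsubsection*{The perturbation}
Fix $s_1<s_2<s_3<1$ and put $\Omega:=\{\operatorname{Re}s\ge s_1\}\setminus[s_2,s_3]$. Let $\varrho$ be the semicircle probability density on $[s_2,s_3]$, and let $U(s):=\int\varrho(t)(s-t)^{-1}\dd t$. This function is bounded and analytic outside $[s_2,s_3]$, including at infinity, where $U(s)\sim1/s$. It has continuous boundary values on either side of the cut, with $\operatorname{Im}U(t-\mathrm i0)=\pi\varrho(t)$. Define
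\[
a(s):=\frac{1+\epsilon(\mu-s)U(s)}{s}.
\]
Then $a(\mu)=1/\mu$. All estimates below are uniform in $s\in\Omega$ and small $\epsilon$.

We have $s\,a(s)=1+O(\epsilon)$. So $a$ has no zeros in $\Omega$, it is positive on $[1,\infty)$, and $D(s,a(s))=D_\circ(s)+O(\epsilon)$ is bounded away from zero. Moreover, for real constants $u_1,u_2$,
\[
(\mu-s)U(s)=-1+\frac{u_1}s+\frac{u_2}{s^2}+O(|s|^{-3}),\qquad \frac{e^{a(s)v}}{D(s,a(s))}=1+O(|s|^{-1}).
\]
Put $k_0:=-\epsilon u_1/(1-\epsilon)^2$ and
\[
R_1(s):=K(s,a(s)),\qquad R_2(s):=a(s)+\frac1{a(s)}-\frac1s-\frac s{1-\epsilon}-k_0 .
\]
These functions are analytic on $\Omega$ and satisfy $R_i(\bar s)=\overline{R_i(s)}$. The expansions above give
\begin{equation}\label{eq:R}
R_i(s)=\frac{k_i}s+O(\epsilon|s|^{-2}),\qquad i=1,2,
\end{equation}
with real constants $k_i=O(\epsilon)$.

\subsubsection*{The sign on the cut}
At $s=t-\mathrm i0$, with $t\in[s_2,s_3]$, we have $a=1/t+O(\epsilon)$ and $\operatorname{Im}a=\epsilon\pi\varrho(t)(\mu-t)/t$. Up to real terms, $R_1$ and $R_2$ equal $K(t,a)$ and $a+1/a$ there. As functions of $a$, both are analytic near $1/t$ and real for real $a$. Their derivatives at $a=1/t$ are $e^{v/t}/D_\circ(t)$ and $1-t^2$, which are positive on $[s_2,s_3]$. Thus $\operatorname{Im}R_i$ equals $\operatorname{Im}a$ times a factor that is within $O(\epsilon)$ of this derivative. For small $\epsilon$ it follows that
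\begin{equation}\label{eq:sign}
\operatorname{Im}R_i(t-\mathrm i0)\ge \pi C_1\epsilon\,\varrho(t),\qquad t\in[s_2,s_3],
\end{equation}
with $C_1>0$ independent of $\epsilon$.

\subsubsection*{Inversion}
By \eqref{eq:R}, Cauchy's formula applies to $R_i(s)-k_i/s$ on $\Omega$. Writing $1/(s-z)=\int_0^\infty e^{-(s-z)x}\dd x$ in it, we obtain $R_i(s)-k_i/s=\int_0^\infty e^{-sx}r_i(x)\dd x$ for $s\ge1$, with the real function
\[
r_i(x):=\frac1\pi\int_{s_2}^{s_3}e^{tx}\operatorname{Im}R_i(t-\mathrm i0)\dd t
+\frac1{2\pi\mathrm i}\int_{s_1-\mathrm i\infty}^{s_1+\mathrm i\infty}e^{zx}\Big(R_i(z)-\frac{k_i}z\Big)\dd z .
\]
By \eqref{eq:R} and \eqref{eq:sign}, and because $s_2>s_1$,
\[
r_i(x)\ge\epsilon\big(C_1e^{s_2x}-C_2e^{s_1x}\big)\ge-C_3\epsilon,\qquad x\ge0,
\]
with constants independent of $\epsilon$. For small $\epsilon$, the functions $q_i:=1+k_i+r_i$ are therefore positive. Their Laplace transforms are $1/s+R_i(s)$, which proves the lemma. \hfill$\square$

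\end{document}
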